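\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Size}{Size}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A short proof of the dual majorizing measure theorem]{A Short Proof of the Dual Majorizing Measure Theorem for Canonical Processes with Regular Log-Concave Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu, Ulyanov and Wang showed that the expected supremum of a canonical process is equivalent to the largest value of a parameterized separation tree in its index set. Their theorem concerns independent symmetric variables whose tails are log-concave and satisfy a $\Delta_2$-condition and a slope condition at the origin. We give a short proof under the same assumptions. The earlier proofs invoke Lata{\l}a's majorizing measure theorem, whereas ours quotes only the concentration inequality for the product exponential measure. The partition scheme is reduced to one telescoping inequality, and Sudakov minoration to an inequality for a single coordinate.
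\end{abstract}

\maketitle

\section{Introduction}

Let $(Y_i)_{i\ge1}$ be independent symmetric random variables with uniformly bounded variances. They generate the \emph{canonical process} $X_t=\sum_{i\ge1}t_iY_i$, $t\in\ell^2$. For a non-empty set $T\subset\ell^2$, one would like a geometric description of
\[
S(T)=\E\sup_{t\in T}X_t:=\sup\Big\{\E\max_{t\in T'}X_t:\ T'\subset T\text{ finite}\Big\}.
\]

For Gaussian variables, the answer is the majorizing measure theorem of Fernique and Talagrand \cite{T87,Tbook}. Its dual form says that $S(T)$ is large exactly when $T$ contains a large, well separated tree. This form was developed by Gu\'edon and Zvavitch \cite{GZ}, and Ding, Lee and Peres \cite{DLP} applied it to cover times.

This paper deals with log-concave tails. We assume throughout that the functions
\[
U_i(x)=-\log\PP(|Y_i|\ge x),\qquad x\ge0,
\]
are convex, that $U_i(1)=1$, and that for some constant $C_0$ and all $i$,
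\begin{equation}\label{reg}
U_i(2x)\le C_0U_i(x)\quad(x\ge1),\qquad U_i'(0)\ge1/C_0.
\end{equation}
Extending the work of Talagrand \cite{T94}, Lata{\l}a \cite{L97} proved a Sudakov minoration for such variables and characterized $S(T)$ by partitions; see also \cite{LT} and \cite[Chapter~8]{Tbook}. Characterizations by other functionals, which do not need \eqref{reg}, were recently given in \cite{HWW1,BMM}. Bayesian proofs are now available in the Gaussian and Bernoulli cases \cite{Z,LZ}.

The dual form of Lata{\l}a's theorem is due to Hu, Ulyanov and Wang \cite[Theorem~1.1]{HUW}. Put
\[
\Size(T)=\sup_{\cT}\ \inf_{\text{branches of }\cT}\ \sum_{A\text{ on the branch}}\log\big(|c(p(A))|\big)\,r^{-\bj(A)},
\]
where $\cT$ runs over the parameterized separation trees on $T$. These are defined in Section~2, and Remark~\ref{conv} records two small corrections that the printed definition needs. We prove the theorem in the following quantitative form.

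\begin{theorem}\label{main}
There is a universal constant $L$ such that, under the above assumptions on the $Y_i$, for every $r\ge4$ and every non-empty $T\subset\ell^2$,
\[
\frac{1}{LC_0^2r^2}\,\E\sup_{t\in T}X_t\ \le\ \Size(T)\ \le\ LC_0^3\,\E\sup_{t\in T}X_t .
\]
In particular, for $r\ge\max\{4,C_0\}$ the two quantities are equivalent with constants depending only on $r$.
\end{theorem}

In \cite{HUW}, too, $r$ is taken large in terms of $C_0$. This cannot be avoided if the constants are to depend on $r$ alone; see Remark~\ref{ex}.

The proof in \cite{HUW} uses a contraction principle, an auxiliary class of trees and Fernique's functional. The closest later work is that of Hu, Wang and Wu \cite{HWW2}, who isolate the deterministic part of the argument for a variant of these trees. They bound the chaining sum by applying Talagrand's scale selection lemma twice and summing over residue classes. Both papers quote Lata{\l}a's majorizing measure theorem to bound the value of a tree by $S(T)$.

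We quote neither that theorem nor any Sudakov minoration. Apart from elementary facts, our only input is concentration for the exponential measure (Theorem~\ref{exp}). Two steps, which we have not found in the literature, keep the proof short.

The first is inequality \eqref{step}. Each time a set is split, either its diameter is halved or a bounded potential drops by a fixed fraction of that diameter. The chaining sum therefore telescopes, and no scales have to be selected. The potential is a version of van Handel's interpolation functional \cite{vH}, which also appears in \cite{HUW}. Splitting a set into small balls and one remainder is Talagrand's idea \cite{Tbook}, and it is used in a related pointwise form in \cite{HWW2}.

The second is Lemma~\ref{one}, a one-dimensional inequality which gives Lata{\l}a's minoration by induction on the coordinates. The induction is similar in spirit to that of Barvinok and Samorodnitsky \cite{BS} for subsets of the discrete cube.

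Section~2 contains the definitions and the concentration estimate. Section~3 builds partitions from a growth condition, and Section~4 proves the minoration. In Section~5 we check the growth condition twice, for the process and for trees, and deduce Theorem~\ref{main}.

\section{Preliminaries}

The letter $L$ denotes a universal constant that may change from line to line, while $L_0,L_1,L_2\ge1$ are fixed universal constants. Our assumptions force $C_0\ge2$ and make $U_i$ an increasing bijection of $[0,\infty)$. Let
\[
\hat U_i(x)=\begin{cases}x^2,&|x|\le1,\\ 2U_i(|x|)-1,&|x|\ge1,\end{cases}
\qquad
\cN_u(t)=\sup\Big\{\sum_it_ia_i:\ \sum_i\hat U_i(a_i)\le u\Big\}.
\]
The function $\hat U_i$ is even and convex, and $\hat U_i(x)\ge\min\{x^2,|x|\}$. Hence $\cN_u$ is a continuous norm on $\ell^2$ for each $u>0$, and
\begin{equation}\label{scale}
\cN_u\le\cN_{\lambda u}\le\lambda\cN_u\qquad(\lambda\ge1).
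\end{equation}
For $n\ge0$ we write
\[
N_n=2^{2^n},\qquad d_n(s,t)=\cN_{2^n}(s-t),\qquad D_n(t,\rho)=\{s\in\ell^2:d_n(s,t)\le\rho\},
\]
and $\Delta_n(A)$ for the $d_n$-diameter of $A$.

\begin{lemma}\label{metric}
With $\delta=1/(8C_0)$, we have $(1+\delta)d_n\le d_{n+1}\le2d_n$.
\end{lemma}

\begin{proof}
The upper bound is \eqref{scale}. Checking the ranges $|x|\le\frac12$, $\frac12\le|x|\le1$ and $|x|\ge1$, we get $\hat U_i(2x)\le8C_0\hat U_i(x)$ from \eqref{reg}. So
\[
\hat U_i((1+\delta)x)\le(1-\delta)\hat U_i(x)+\delta\hat U_i(2x)\le2\hat U_i(x),
\]
which gives the lower bound.
\end{proof}

The next result is due to Talagrand \cite{T91}; Maurey \cite{M} gave a short proof.

\begin{theorem}\label{exp}
Let $\nu$ be the measure on $\R^m$ with density $2^{-m}e^{-\|x\|_1}$. If $G$ is a Borel set with $\nu(G)\ge\frac12$, then for all $u>0$,
\[
\nu\big\{x+v+v':\ x\in G,\ \|v\|_2\le\sqrt u,\ \|v'\|_1\le u\big\}\ge1-2e^{-u/L_0}.
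\]
\end{theorem}

We transfer it to the $Y_i$ by the usual change of variables.

\begin{lemma}\label{conc}
Let $(H_l)$ be at most $N_n$ finite non-empty subsets of $D_n(0,a)$, and let $Z_l=\max_{t\in H_l}X_t$. Then $\E\max_l|Z_l-\E Z_l|\le L_1C_0a$.
\end{lemma}

\begin{proof}
Deleting coordinates does not increase $\cN_u$, and the series $X_t$ converges in $L^2$. So we may assume that $H_l\subset\R^m$. Let $g_i$ be the odd extension of $U_i^{-1}$, and realize $Y_i$ as $g_i(x_i)$ on $(\R^m,\nu)$. Since $g_i$ is concave on $[0,\infty)$, we have $|g_i(x+v)-g_i(x)|\le2g_i(|v|)$. Moreover,
\[
\hat U_i\big(g_i(v)/(2C_0)\big)\le\min\{v^2,v\}\qquad(v\ge0).
\]
For $v\le1$ this follows from $g_i(v)\le C_0v$, and for $v\ge1$ from $\hat U_i(g_i(v))=2v-1$. Consequently, shifting $x\in\R^m$ by a vector $v$ with $\|v\|_2\le\sqrt u$ or $\|v\|_1\le u$ changes $X_t$ by at most $4C_0\cN_u(t)$.

Let $M_l$ be a median of $Z_l$. Apply Theorem~\ref{exp} to $\{Z_l\le M_l\}$ and $\{Z_l\ge M_l\}$, with $u=\lambda2^n$ and $\lambda\ge L_0$. By \eqref{scale},
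\[
\PP\big(\max_l|Z_l-M_l|>8C_0\lambda a\big)\le4N_ne^{-\lambda2^n/L_0}\le8e^{-\lambda/L_0}.
\]
Integrate in $\lambda$, and use $|\E Z_l-M_l|\le\E|Z_l-M_l|$.
\end{proof}

A sequence $(\cP_n)_{n\ge0}$ of partitions of a finite set $T$ will be called \emph{admissible} if $\cP_0=\{T\}$ and $\cP_{n+1}$ arises by splitting each cell of $\cP_n$ into at most $N_n$ parts. Then $|\cP_n|\le N_0\cdots N_{n-1}<N_n$. With $P_n(t)$ the cell of $\cP_n$ containing $t$, put
\[
\gamma(T)=\inf_{(\cP_n)\text{ admissible}}\ \max_{t\in T}\ \sum_{n\ge0}\Delta_n(P_n(t))<\infty .
\]

We turn to trees. A \emph{tree} on $T$ is a family of non-empty subsets of $T$, called nodes, any two of which are disjoint or nested. It consists of a largest node, the \emph{root}, and its successive generations of children. Here the set $c(H)$ of \emph{children} of $H$ consists of the maximal nodes strictly contained in $H$, and $p(A)$ is the parent of $A$. A \emph{branch} is a maximal sequence of nodes, finite or infinite, that starts at a child of the root and passes from each node to one of its children.

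Set $B(u)=\{t\in\ell^2:\cN_u(t)\le u\}$ and $B_j(u)=r^{-j}B(u)$, where $r\ge4$ and $r^{-\infty}=0$. Fix an integer $J$ with $\Delta_0(T)\le4r^{-J}$; in the notation of \cite{HUW}, this says that $\varphi_J(s/4,t/4)\le1$ on $T$. If $\Delta_0(T)=\infty$, let $J=-\infty$.

\begin{definition}\label{tree}
A \emph{parameterized separation tree} is a tree in which each non-root node $A$ has labels $\bn(A)\in\{0,1,\dots\}$ and $\bj(A)\in\mathbb Z\cup\{\infty\}$. With
\[
K_A=B_{\bj(A)}(2^{\bn(A)})=D_{\bn(A)}\big(0,2^{\bn(A)}r^{-\bj(A)}\big),
\]
the following is required.
\begin{enumerate}
\item[(T1)] The root has labels $\bn=-1$ and $\bj=J$.
\item[(T2)] $\bn(A)>\bn(p(A))$.
\item[(T3)] $\bj(A)\ge J$ when $p(A)$ is the root.
\item[(T4)] $K_A\subset K_{p(A)}$ when $p(A)$ is not the root.
\item[(T5)] $|c(p(A))|=\min\{|p(A)|,N_{\bn(A)}\}$, and $\bj(A)=\infty$ when $|p(A)|<N_{\bn(A)}$.
\item[(T6)] $(A+K_A)\cap(A'+K_{A'})=\varnothing$ for distinct children $A,A'$ of one node.
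\end{enumerate}
The \emph{weight} of $A$ is $w(A)=\log(|c(p(A))|)\,r^{-\bj(A)}$. The \emph{value} $\tau(\cT)$ is the infimum of the total weight of a branch, and it is $0$ if the root is the only node.
\end{definition}

Thus $\Size(T)=\sup_\cT\tau(\cT)$. If $A,A'$ are distinct children of one node, (T5) and (T6) give
\begin{equation}\label{sep}
d_{\bn(A)}(s,s')>2^{\bn(A)}r^{-\bj(A)}\ge w(A)\qquad(s\in A,\ s'\in A').
\end{equation}
It follows that (T3) is automatic. Indeed, a node with $\bj(A)<\infty$ has a sibling by (T5), and $d_n\le2^n\Delta_0(T)\le2^nr^{1-J}$ on $T$, so $\bj(A)>J-1$. We may therefore ignore $J$, and a tree on a subset of $T$ is a tree on $T$.

\begin{remark}\label{conv}
The definition printed in \cite{HUW} has $|A|$ in place of $|p(A)|$ in (T5), and it has $N_0=1$. With either convention, every tree on a two-point set has value $0$ and the theorem fails. We read (T5) as it is used in \cite[Section~4]{HUW}, and take $N_0=2$; Remark~\ref{N0} covers $N_0=1$. As in the proofs there, the balls $B_j(u)$ are subsets of $\ell^2$ and $J$ may have either sign. The infimum in \cite{HUW} is indexed by the points at which branches end. We index it by the branches themselves, which also makes sense when a branch has no end point.
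\end{remark}

\section{Growth condition}

In this section $T$ is finite. Let $(F_n)_{n\ge0}$ be functions on the subsets of $\ell^2$, with values in a bounded interval $[0,M]$. Assume that $F_n(D)$ is non-decreasing in $D$ and non-increasing in $n$.

\begin{definition}\label{growth}
The sequence $(F_n)$ satisfies the \emph{growth condition} with parameter $\eps\in(0,1)$ if
\[
F_n\big(D_n(t_1,2a)\big)\ge\eps a+\min_lF_{n+1}\big(D_n(t_l,\eps a)\big)
\]
whenever $n\ge0$, $a>0$ and $t_1,\dots,t_{N_n}\in T$ satisfy $a/8<d_n(t_k,t_l)\le a$ for $k\ne l$.
\end{definition}

\begin{theorem}\label{part}
The growth condition implies $\gamma(T)\le26M/(\delta\eps^2)$.
\end{theorem}

\begin{proof}
Put $\theta=\eps/3$ and $\eta=\delta\theta\eps/2$. For non-empty $A\subset T$, define the potential
\[
W_n(A)=\sup\big\{F_n(D_n(t,\rho))-\theta\rho:\ t\in A,\ \rho\ge0\big\}\in[0,M].
\]
By Lemma~\ref{metric}, $D_{n+1}(t,\rho)\subset D_n(t,(1-\delta/2)\rho)$. Hence
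\begin{equation}\label{slack}
F_{n+1}(D_{n+1}(t,\rho))-\theta\rho\le W_n(A)-\delta\theta\rho/2\qquad(t\in A,\ \rho\ge0).
\end{equation}
In particular, $W_{n+1}(A')\le W_n(A)$ for $A'\subset A$. We claim that $A$ can be split into at most $N_n$ parts $A'$, each satisfying
\begin{equation}\label{step}
\Delta_{n+1}(A')\le\frac12\Delta_n(A)+\frac2\eta\big(W_n(A)-W_{n+1}(A')\big).
\end{equation}

We may assume that $a=\Delta_n(A)>0$. Let
\[
G=\{t\in A:\ W_{n+1}(\{t\})>W_n(A)-\eta a\}.
\]
The part $A\setminus G$, if non-empty, satisfies \eqref{step}, because its $d_{n+1}$-diameter is at most $2a$ and its potential has dropped by at least $\eta a$.

For $t\in G$, choose $\rho$ so that the left side of \eqref{slack} exceeds $W_n(A)-\eta a$. Then \eqref{slack} forces $\rho<\eps a$, and so
\[
F_{n+1}(D_n(t,\eps a))>W_n(A)-\eta a .
\]
If $G$ contained $N_n$ points $t_l$ at mutual $d_n$-distances greater than $a/8$, the growth condition would give
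\[
W_n(A)\ge F_n(D_n(t_1,2a))-2\theta a>W_n(A)+(\eps-\eta-2\theta)a>W_n(A).
\]
So a maximal family of such points has at most $N_n-1$ members. The balls of radius $a/8$ around them cover $G$. Thus $G$ splits into at most $N_n-1$ parts with $\Delta_{n+1}\le2\Delta_n\le a/2$, and the claim follows.

Starting from $\{T\}$, the claim produces an admissible sequence. Summing \eqref{step} along the cells that contain $t$ gives, for every $m$,
\[
\sum_{n\le m}\Delta_n(P_n(t))\le2\Delta_0(T)+4M/\eta .
\]
Finally, $\Delta_0(T)\le M/\eps$, by the growth condition with $n=0$ for two points that realize the diameter.
\end{proof}

\section{Sudakov minoration}

We now give a direct proof of the minoration of Lata{\l}a \cite{L97}, in the form that we need.

\begin{theorem}\label{sud}
If $T\subset\ell^2$ consists of $N_n$ points at mutual $d_n$-distances greater than $a>0$, then $S(T)\ge a/L_2$.
\end{theorem}

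Let $\Phi_i(x)=\sup_y(xy-\hat U_i(y))\in[0,\infty]$. Then $\Phi_i(x)=x^2/4$ for $|x|\le2$, and
\begin{equation}\label{young}
\cN_u(t)\le u+\sum_i\Phi_i(t_i).
\end{equation}
Log-concavity of the tails enters through the estimate
\begin{equation}\label{tail}
\PP(|xY_i|\ge b)\ge\tfrac12e^{-b}\qquad\text{for finite }b\in[0,\Phi_i(x)].
\end{equation}
To prove it, we may assume $x>0$ and, by continuity, $0<b<\Phi_i(x)$. Choose $y$ with $xy-\hat U_i(y)>b$. Then $y>b/x$ and $\hat U_i(y)\le xy$, so $\hat U_i(b/x)\le b$ by convexity. Since $U_i\le(1+\hat U_i)/2$, the probability in \eqref{tail} is at least $e^{-(1+b)/2}\ge\frac12e^{-b}$.

It is convenient to move the variables away from zero. Put
\[
\tilde Y_i=2Y_i+500\,(\E|Y_i|)\sgn Y_i .
\]
These variables are symmetric. As $\E|Y_i|\ge1/e$, almost surely $|\tilde Y_i|\ge2|Y_i|+181$.

\begin{lemma}\label{one}
Let $V$ be a random variable with finitely many values, independent of $Y_i$, and let $\E_V$ denote expectation in $V$ only. Then
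\[
\E\log\sup_{z\in\R}\E_V\exp\big(V\tilde Y_i-\Phi_i(V-z)\big)\ge0 .
\]
\end{lemma}

\begin{proof}
We drop the index $i$. Since $\E\tilde Y=0$, we may translate $V$ so that $0$ is a median. Let $\omega=1-e^{-\Phi}$, so that $\omega(x)\le x^2/4$, and let $q=\E\,\omega(V)\le1$. If $q=0$, then $V=0$ and the lemma is trivial. Assume $q>0$.

\emph{Step 1: averaging over $z$.} Bound the supremum from below by the average with respect to the probability measure with mass $1-q/2$ at $0$ and density $\frac q4e^{-|z|}$ elsewhere. We have
\[
\int e^{-\Phi(x-z)-|z|}\,dz\ge e^{-|x|}\int_{-1}^1e^{-5|v|/4}\,dv\ge e^{-|x|}.
\]
So the supremum is at least $\E_V[k(V)e^{V\tilde Y}]$, where
\[
k(x)=(1-q/2)e^{-\Phi(x)}+\tfrac q4e^{-|x|}.
\]
With $h=\max\{e^{-\Phi},q\}$, we have
\begin{equation}\label{k}
(\E k(V))^2\ge(1-q)^3\ge1-3q,\qquad k(x)\ge\tfrac14e^{-|x|}h(x).
\end{equation}

\emph{Step 2: symmetrization.} Let $V'$ be an independent copy of $V$. As $\tilde Y$ is symmetric, it suffices to show that $\E\log\Sigma\ge0$, where
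\[
\Sigma=\E_V[k(V)e^{V\tilde Y}]\;\E_V[k(V)e^{-V\tilde Y}]
=\E_{V,V'}\big[k(V)k(V')\cosh((V-V')\tilde Y)\big].
\]
On the event $VV'\le0$,
\[
|(V-V')\tilde Y|\ge\big(|V|+|V'|+2|VY|\big)+180|V|.
\]
For $s,s'\ge0$ we have $\cosh(s+s')-1\ge e^s(\cosh s'-1)\ge e^s(s')^2/2$. Together with \eqref{k} and $V^2\ge4\omega(V)$, this shows that on the same event,
\[
k(V)k(V')\big(\cosh((V-V')\tilde Y)-1\big)\ge4050\,\omega(V)h(V)h(V')e^{2|VY|}.
\]
Since $0$ is a median, the integral of $h(V')$ over each of the events $\{V'\ge0\}$ and $\{V'\le0\}$ is at least $\max\{\frac12-q,\frac q2\}\ge\frac16$. Therefore
\[
\Sigma\ge1-3q+675\,\E_V\big[\omega(V)h(V)e^{2|VY|}\big]=\E_V\Big[\frac{\omega(V)}qR_V\Big],
\]
where $R_x=1-3q+675\,q\,h(x)e^{2|xY|}$.

\emph{Step 3: a single value of $V$.} We always have $R_x\ge1-3q+675q^2\ge e^{-3q}$. Since $\omega(V)/q$ is a probability density and $\log$ is concave, it remains to prove that $\E\log R_x\ge0$ for each fixed $x$.

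Write $h=h(x)\in[q,1]$ and apply \eqref{tail} with $b=\log(1/h)\le\Phi(x)$. With probability at least $h/2$ we have $e^{2|xY|}\ge h^{-2}$, and then
\[
R_x\ge1+672\,q/h\ge e^{6q/h},
\]
because $q/h\le1$ and $e^6<673$. Hence $\E\log R_x\ge\frac h2\cdot\frac{6q}h-3q=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sud}]
Put $u=2^n$, so that $|T|=2^u$. By homogeneity we may assume that $a=4u$. Let $Q_0=1$ and
\[
Q_m=\sup_{z\in\R^m}\frac1{|T|}\sum_{t\in T}\exp\sum_{i\le m}\big(t_i\tilde Y_i-\Phi_i(t_i-z_i)\big).
\]
The variable $\log Q_m$ is integrable, being within $\log|T|$ of $\max_t\sum_{i\le m}t_i\tilde Y_i$.

Fix $Y_1,\dots,Y_{m-1}$, and fix $z\in\R^{m-1}$ for which the sum in $Q_{m-1}$ is positive. Draw $t\in T$ with probability proportional to its term in that sum, and apply Lemma~\ref{one} to $V=t_m$. This shows that $\E[\log Q_m\mid Y_1,\dots,Y_{m-1}]$ is at least the logarithm of the average in $Q_{m-1}$ at $z$. Taking the supremum over $z$, we get
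\[
\E\log Q_m\ge\E\log Q_{m-1}\ge\dots\ge0 .
\]

Choose $m$ so large that the projections of the points of $T$ to $\R^m$ are still at mutual $d_n$-distances greater than $4u$. Any $z\in\R^m$ is within distance $2u$ of at most one of them. By \eqref{young}, all the others satisfy $\sum_{i\le m}\Phi_i(t_i-z_i)>u$. Since $2^{-u}+e^{-u}\le(\frac12+\frac1e)^u\le e^{-u/8}$, we obtain
\[
0\le\E\log Q_m\le-\frac u8+\E\max_{t\in T}\sum_{i\le m}t_i\tilde Y_i\le-\frac u8+502\,S(T).
\]
The last step is Jensen's inequality: the sums $\sum_{i\le m}t_iY_i$ and $\sum_{i\le m}t_i(\E|Y_i|)\sgn Y_i$ are the conditional expectations of $X_t$ given $(Y_i)_{i\le m}$ and $(\sgn Y_i)_{i\le m}$, respectively.
\end{proof}

\section{The proof of the main result}

For finite $T$ we prove four inequalities:
\begin{align*}
&(1)\quad\gamma(T)\le LC_0^3\,S(T), &&(2)\quad\Size(T)\le\gamma(T),\\
&(3)\quad\gamma(T)\le LC_0r^2\Size(T), &&(4)\quad S(T)\le L_1C_0\,\gamma(T).
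\end{align*}
Inequalities (1) and (4) are a form of Lata{\l}a's theorem for finite sets. Given Sections~3 and~4, all four arguments follow classical patterns from \cite{Tbook}. In particular, joining trees to verify a growth condition is also the method of \cite{HUW,HWW2}.

\subsection{The proof of inequality (1)}
Take $F_n(D)=S(T\cap D)$, with $S(\varnothing)=0$, and $M=S(T)$. For points $t_l$ as in Definition~\ref{growth}, put $H_l=T\cap D_n(t_l,\eps a)$ and $Z_l=\max_{t\in H_l}X_{t-t_l}$. Then $H_l\subset D_n(t_1,2a)$ and $\E Z_l=S(H_l)$. By Theorem~\ref{sud} and Lemma~\ref{conc},
\begin{align*}
F_n(D_n(t_1,2a))&\ge\E\max_l(X_{t_l}+Z_l)\\
&\ge\E\max_lX_{t_l}-\E\max_l|Z_l-\E Z_l|+\min_l\E Z_l\\
&\ge\frac a{8L_2}-L_1C_0\eps a+\min_lF_{n+1}(D_n(t_l,\eps a)).
\end{align*}
So the growth condition holds with $1/\eps=8L_2(1+L_1C_0)$, and Theorem~\ref{part} gives (1).

\subsection{The proof of inequality (2)}
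We prove at the same time that, for arbitrary $T$,
\begin{equation}\label{inf}
\Size(T)\le\sup\{\gamma(T'):\ T'\subset T\text{ finite}\}.
\end{equation}
Every node has finitely many children. By K\"onig's lemma, the value of a tree is therefore the limit of the values of its truncations to finitely many generations. So let $\cT$ be a finite tree, and let $T'\subset T$ be a finite set that meets every node. If $T$ is finite, take $T'=T$. Fix an admissible sequence $(\cP_n)$ for $T'$.

Let $v(H)=0$ if $H$ has no children, and $v(H)=\min_{A\in c(H)}(w(A)+v(A))$ otherwise. At the root, $v$ equals $\tau(\cT)$. Working upwards, we find in each node $H$ a point $t_H\in T'$ with
\[
\sum_{n>\bn(H)}\Delta_n(P_n(t_H))\ge v(H).
\]
If $H$ has no children, any point of $H\cap T'$ will do. If some child $A$ has $\bj(A)=\infty$, then $w(A)=0$ and we take $t_H=t_A$. Otherwise, by (T5), the children share a label $n>\bn(H)$, and there are $N_n>|\cP_n|$ of them. So two of the points, $t_A$ and $t_{A'}$, lie in one cell of $\cP_n$. By \eqref{sep}, $\Delta_n(P_n(t_A))\ge w(A)$, and again $t_H=t_A$ works. At the root this yields $\tau(\cT)\le\gamma(T')$.

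\subsection{The proof of inequality (3)}
Call a parameterized separation tree \emph{complete} if it is finite and contains $\{t\}$ for every point $t$ of its root. Let $F_n(D)$ be the supremum of the values of complete trees on $T\cap D$ in which every child $A$ of the root satisfies
\[
\bn(A)\ge n,\qquad A+K_A\subset D .
\]
A tree consisting of one singleton qualifies, and we set $F_n(D)=0$ if $T\cap D=\varnothing$. These functions have the required monotonicity. They are bounded by $M=\Size(T)$, which is finite by (2).

We check the growth condition with $\eps=1/(64r)$. Given points $t_l$ as in Definition~\ref{growth}, choose $j\in\mathbb Z$ so that $b=2^nr^{-j}$ satisfies $2\eps a<b\le a/32$. For each $l$, take any tree $\cT_l$ allowed in the definition of $F_{n+1}(D_n(t_l,\eps a))$, with root $H_l$. Join these trees under the new root $\bigcup_lH_l$, and give each $H_l$ the labels $(n,j)$, so that $K_{H_l}=D_n(0,b)$.

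The sets $H_l+K_{H_l}$ lie in the balls $D_n(t_l,a/16)$, which are disjoint and contained in $D_n(t_1,2a)$. This gives (T6). If $A$ is a child of $H_l$, then a translate of the symmetric set $K_A$ lies in $D_n(t_l,\eps a)$. Hence $K_A\subset D_n(0,\eps a)\subset K_{H_l}$, which gives (T4). Conditions (T2) and (T5) hold by construction.

The new tree is thus allowed in the definition of $F_n(D_n(t_1,2a))$. Its value is
\[
b\log2+\min_l\tau(\cT_l)\ge\eps a+\min_l\tau(\cT_l).
\]
Taking suprema over the $\cT_l$ proves the growth condition, and Theorem~\ref{part} gives (3).

\subsection{The proof of inequality (4)}
Take an admissible sequence for which the sums defining $\gamma(T)$ are finite. Suppose that $P\in\cP_n$ is split into the cells $P^l\in\cP_{n+1}$, and let $x\in P$. Lemma~\ref{conc}, applied to the sets $P^l-x$, gives
\[
S(P)\le L_1C_0\Delta_n(P)+\max_lS(P^l).
\]
Start from $T$ and pass at each step to a cell that attains the maximum. Since $T$ is finite and $\Delta_n\ge\Delta_0$, we reach a singleton $\{t\}$, where $S$ vanishes. Hence $S(T)\le L_1C_0\sum_n\Delta_n(P_n(t))$, and (4) follows.

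\begin{proof}[Proof of Theorem~\ref{main}]
The upper bound follows from \eqref{inf} and (1). For every finite $T'\subset T$, (4) and (3) give
\[
S(T')\le LC_0^2r^2\Size(T')\le LC_0^2r^2\Size(T).
\]
Taking the supremum over $T'$ proves the lower bound.
\end{proof}

\begin{remark}\label{N0}
With the convention $N_0=1$, Theorem~\ref{main} holds for $\Size(T)+\Delta_0(T)$. A diameter term is added in \cite{HWW2} as well. Indeed, $\Delta_0(T)\le L_2S(T)$ by Theorem~\ref{sud}. The label $\bn=0$ can occur only at a child of the root. Such a child has weight at most $\Delta_0(T)$, and the subtree rooted at it is valid under both conventions. So changing the convention changes $\Size(T)$ by at most $\Delta_0(T)$.
\end{remark}

\begin{remark}\label{ex}
For fixed $r$, the constants cannot be made independent of $C_0$. Take $r=4$ and $m=N_0N_2\cdots N_{2k-2}$. Let $U_i(x)=\max\{x,1+m(x-1)\}$, and let $T$ consist of the first $m$ unit vectors. Then \eqref{reg} holds with $C_0=m+1$, and $S(T)\le1+m\,\E(|Y_1|-1)_+\le2$. Split $T$ successively into $N_0,N_2,\dots,N_{2k-2}$ equal parts, and give generation $l=0,\dots,k-1$ the labels $(2l,l+1)$. Then $K_A=D_{2l}(0,\frac14)$, and distinct points of $T$ are at $d_0$-distance at least $1$. This is a parameterized separation tree of value $(k\log2)/4$.
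\end{remark}

\begin{thebibliography}{99}

\bibitem{BS} Barvinok, A. and Samorodnitsky, A. Random weighting, asymptotic counting, and inverse isoperimetry. \emph{Israel J. Math.} \textbf{158} (2007), 159--191.

\bibitem{BMM} Bednorz, W., Martynek, R. and Meller, R. An invariant variational proof for canonical processes with independent symmetric log-concave tails. arXiv:2609.19982 (2026).

\bibitem{DLP} Ding, J., Lee, J. R. and Peres, Y. Cover times, blanket times, and majorizing measures. \emph{Ann. of Math.} \textbf{175} (2012), 1409--1471.

\bibitem{GZ} Gu\'edon, O. and Zvavitch, A. Supremum of a process in terms of trees. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. \textbf{1807}, Springer, 2003, 136--147.

\bibitem{HUW} Hu, X., Ulyanov, V. V. and Wang, H. The dual majorizing measure theorem for canonical processes. arXiv:2512.24576 (2025).

\bibitem{HWW1} Hu, X., Wang, H. and Wu, X. Majorizing measures for canonical processes with log-concave tails. arXiv:2609.13959 (2026).

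\bibitem{HWW2} Hu, X., Wang, H. and Wu, X. Chaining, tree and measure for some canonical processes. arXiv:2610.01709 (2026).

\bibitem{L97} Lata{\l}a, R. Sudakov minoration principle and supremum of some processes. \emph{Geom. Funct. Anal.} \textbf{7} (1997), 936--953.

\bibitem{LT} Lata{\l}a, R. and Tkocz, T. A note on suprema of canonical processes based on random variables with regular moments. \emph{Electron. J. Probab.} \textbf{20} (2015), no.~36.

\bibitem{LZ} Liu, J. and Zadik, I. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031 (2026).

\bibitem{M} Maurey, B. Some deviation inequalities. \emph{Geom. Funct. Anal.} \textbf{1} (1991), 188--197.

\bibitem{T87} Talagrand, M. Regularity of Gaussian processes. \emph{Acta Math.} \textbf{159} (1987), 99--149.

\bibitem{T91} Talagrand, M. A new isoperimetric inequality and the concentration of measure phenomenon. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. \textbf{1469}, Springer, 1991, 94--124.

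\bibitem{T94} Talagrand, M. The supremum of some canonical processes. \emph{Amer. J. Math.} \textbf{116} (1994), 283--325.

\bibitem{Tbook} Talagrand, M. \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}. 2nd ed., Springer, 2021.

\bibitem{vH} van Handel, R. Chaining, interpolation and convexity II: the contraction principle. \emph{Ann. Probab.} \textbf{46} (2018), 1764--1805.

\bibitem{Z} Zadik, I. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321 (2026).

\end{thebibliography}

\end{document}
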